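# Compactness and free boundary conditions for a stabilized SQP method applied to complementarity constraints in $H^1$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the minimization of the squared $H^1$ norm plus a smooth functional on $L^2$, over nonnegative controls divided into groups of which at most one may be nonzero at each point. This covers complementarity, switching, and vanishing constraints. An example shows that neither the asymptotic Karush-Kuhn-Tucker conditions nor Fréchet stationarity in $H^1$ locate the interfaces between the groups. We prove that a stabilized sequential quadratic programming (SQP) method nevertheless recovers the force balance on these interfaces if its stopping test is taken in $L^2$. On a bounded Lipschitz domain of any dimension, and under a one-sided growth condition, the outer iterates are relatively compact in $H^1$. Every accumulation point is feasible and satisfies the force balance. It is Fréchet stationary in $L^2$ if a sign condition holds where all controls vanish. On that set, only a condition of C-stationarity type holds in general. We assume no constraint qualification, second-order condition, or regularity of the interfaces. The multipliers diverge whenever an interface carries a force.

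**KEYWORDS**

Asymptotic KKT conditions; complementarity constraints; free boundary; function space; global convergence; stabilized SQP method

**AMS CLASSIFICATION**

35R35; 49K27; 49M37; 90C33

## 1. Introduction

This paper concerns the problem

$$\begin{aligned}&\underset{u\in X}{\text{Minimize}}&&f(u):=\tfrac12\|u\|_X^2+J(u)\\&\text{subject to}&&g(u):=\sum_{i<j,\ i\sim j}(u_i,u_j)_{L^2(\Omega)}=0,\quad u_i\ge0\ \ (i=1,\dots,m),\end{aligned}\tag{1}$$

where $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain, $X:=H^1(\Omega)^m$, and $J$ is a smooth functional on $W:=L^2(\Omega)^m$. The indices are partitioned into at least two *groups*, and $i\sim j$ means that $i$ and $j$ lie in different groups. A feasible control thus uses at most one group at almost every point. The case $m=2$ is the control complementarity problem of Clason, Deng, Mehlitz, and Prüfert [5], who studied existence, optimality conditions, and a penalty method.

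Yamakawa [19] developed a stabilized sequential quadratic programming (SQP) method for degenerate problems in function spaces, and used the case $m=2$ as the degenerate test problem. The convergence theorem there asserts that feasible strong accumulation points satisfy the Karush-Kuhn-Tucker (KKT) or the asymptotic KKT (AKKT) conditions; see also [3, 11]. It leaves open whether accumulation points exist and whether they are feasible [19, Remarks 4 and 5]. Nor does it say what an AKKT point of (1) looks like. The later analyses [17, 20] are local and assume that a multiplier exists.

In finite dimensions, augmented Lagrangian methods reach C-stationary points of complementarity-constrained programs under a tailored constraint qualification (CQ) [10], and modified methods achieve more [2]. Problem (1) has a further difficulty. Moving an interface by a distance $t$ changes $f$ by order $t$, but changes $u$ by order $\sqrt t$ in $X$. Hence first-order conditions in $X$ can hold at a misplaced interface.

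We show that the $W$ norm in the stopping test of [19] overcomes this difficulty. Under Assumption 1 below, we obtain the following results.

- (i) The outer iterates are relatively compact in $X$, and their accumulation points are feasible. The same is true of every sequence that satisfies the AKKT conditions in the $W$ norm, in the sense of Definition 2.
- (ii) Each accumulation point satisfies an exact force balance on its interfaces. It is stationary with respect to the $W$ norm, which detects interface motion, provided that a sign condition holds on the set where all controls vanish. This proviso cannot be dropped.
- (iii) If an interface carries a force, the limit is not a KKT point and the multipliers tend to infinity. If the residual is measured in $X^*$ instead of $W$, the force balance can fail.

The force balance is known in the theory of spatial segregation. It was derived for minimizers in [6]. For critical points of strongly competing systems, see [4, 14, 15, 16] and especially Dancer, Wang, and Zhang [7], which is the closest earlier result. Those works on critical points rely on monotonicity formulas and regularity theory. They treat bounded solutions, couplings that are differentiable on the axes, and limiting sources that vanish with the component.

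Here the coupling is bilinear and each equation is an obstacle problem. The sources are only bounded in $L^2$, so the controls need not be continuous, and they may all vanish on an open set. Our new tool is a comparison of the forces on competing controls (Lemma 3). We combine it with the inner variations used in [4, 16] and with a blow-up argument borrowed from the study of two-phase harmonic measure [12].

Section 2 gives the setting and the optimality conditions. Section 3 states the method, and Section 4 proves its convergence. Section 5 contains applications and counterexamples, and Section 6 concludes.

We use the following notation. For a group $I$, we put $u_I:=(u_i)_{i\in I}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the Lebesgue measure of a set, or the total variation of a vector measure. The absolutely continuous and singular parts of a measure $\mu$ with respect to Lebesgue measure are $\mu^a$ and $\mu^s$. We write $[t]_+:=\max\{t,0\}$ and $B_r:=\{t\in\mathbb R^d;|t|<r\}$. Relations between functions and inclusions between their level sets hold almost everywhere (a.e.). The notation $a\lesssim b$ means $a\le Cb$ with $C$ independent of the running index.

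## 2. Preliminaries

### 2.1. Problem setting

The following assumption is in force throughout.

**Assumption 1.**

(A1) *$J$ is Fréchet differentiable on $W$, and $J'\colon W\to W$ is Lipschitz continuous on bounded sets;*

(A2) *there is $C$ such that $(J'(u),u)_W\ge-C(1+\|u\|_W)$ for all $u\in W$.*

Every differentiable convex $J$ satisfies (A2). Integration along rays gives $J(u)\ge-C'(1+\|u\|_W)$, so $f$ is coercive on $X$.

We regard $-\Delta$ and $A:=-\Delta+1$ as operators from $H^1(\Omega)$ to its dual, so they include the natural boundary condition. With $(Su)_i:=\sum_{j\sim i}u_j$, we have

$$f'(u)=Au+J'(u),\qquad g(u)=\tfrac12(Su,u)_W,\qquad g'(u)=Su.$$

We need two standard facts. First, for $b\in L^2(\Omega)$, the obstacle problem

$$Aw=b+z,\qquad w\ge0,\qquad z\ge0,\qquad\langle z,w\rangle=0\tag{2}$$

has a unique solution, and $z\in L^2(\Omega)$ with $\|z\|_{L^2}\le\|b\|_{L^2}$. The bound follows by replacing $z$ with $\varepsilon^{-1}[-w]_+$, testing with this function, and letting $\varepsilon\to0$.

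Second, a finite measure on $\bar\Omega$ that is $H^1$-continuous on Lipschitz functions extends to $H^1(\Omega)$. By density, inequalities between such measures may be tested with nonnegative $H^1$ functions.

### 2.2. Optimality conditions

**Definition 1.** *A feasible $u$ is a KKT point if $f'(u)+ySu-z=0$ for some $y\in\mathbb R$ and $z\in W$ with $z\ge0$ and $(z,u)_W=0$.*

**Definition 2.** *A sequence $\{(u^k,y_k,z^k)\}\subset X\times\mathbb R\times W$ is a $W$-AKKT sequence if $u^k\ge0$, $z^k\ge0$, $(z^k,u^k)_W=0$, $\inf_ky_k>-\infty$, $g(u^k)\to0$, and*

$$\|f'(u^k)+y_kSu^k-z^k\|_W\to0.\tag{3}$$

*If moreover $u^k\to u$ in $X$, then $u$ is a $W$-AKKT point.*

Condition (3) includes the requirement that the residual belong to $W$. If (3) holds only in $X^*$, the limit is still an AKKT point in the sense of [19, Definition 3].

**Definition 3.** *A feasible $u$ is $W$-stationary if $f(v)\ge f(u)-o(\|v-u\|_W)$ for feasible $v$ as $\|v-u\|_W\to0$. We define $X$-stationarity in the same way.*

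Thus $X$-stationarity says that $-f'(u)$ is a Fréchet normal to the feasible set, and it is implied by $W$-stationarity. The next proposition shows that Definition 2 is a necessary optimality condition without any CQ. It is proved in Appendix A.

**Proposition 1.** *Every local minimum of (1) and every $W$-stationary point is a $W$-AKKT point.*

**Definition 4.** *Let $u$ be feasible, $p:=-J'(u)$, and $\Omega_0:=\{u=0\}$. We say that $u$ satisfies the interface conditions if there are finite nonnegative singular measures $\nu_1,\dots,\nu_m$ on $\Omega$ such that, for every group $I$ and every $i\in I$:*

(I1) *$Au_i=p_i1_{\{u_i>0\}}-\nu_i$ and $\langle\nu_i,u_i\rangle=0$;*

(I2) *$|\nu_I|\le\sum_{K\ne I}|\nu_K|$, where $K$ runs over the groups;*

(I3) *$p_i\le0$ on $\{u_i=0,\ u_I\ne0\}$ and on $\Omega_0\cap\{p_j<0\text{ for all }j\sim i\}$.*

On a smooth interface between groups $I$ and $K$, the measure $\nu_i$ has surface density $|\nabla u_i|$. There (I2) is the force balance $|\nabla u_I|=|\nabla u_K|$. The last part of (I3) is a pointwise C-stationarity condition: for $m=2$, it says that $p_1p_2\ge0$ on $\Omega_0$.

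## 3. A stabilized SQP method

We specialize [19, Algorithm 2], which builds on [8], to problem (1). Since $f$ is not defined on $W$, the steps are computed in $X$, but the stopping test remains in $W$. We solve the subproblems exactly, use the ordinary Armijo rule, and keep only the augmented Lagrangian branch of the multiplier update.

### 3.1. Computing a search direction

For $\bar y\in\mathbb R$, $\bar z\in W$, and $\sigma>0$, the merit functional is

$$F(u):=f(u)+\frac1{2\sigma}(g(u)+\sigma\bar y)^2+\frac1{2\sigma}\|[\sigma\bar z-u]_+\|_W^2.$$

Its derivative is

$$F'(u)=f'(u)+ySu-z,\qquad y:=\bar y+\frac{g(u)}\sigma,\qquad z:=\Big[\bar z-\frac u\sigma\Big]_+.\tag{4}$$

After the multipliers are eliminated, the stabilized subproblem is to minimize over $\xi\in X$ the functional

$$Q(\xi):=\langle f'(u),\xi\rangle+\frac12\langle H\xi,\xi\rangle+\frac1{2\sigma}\big(g(u)+(Su,\xi)_W+\sigma\bar y\big)^2+\frac1{2\sigma}\|[\sigma\bar z-u-\xi]_+\|_W^2.$$

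Here $H=A+M$, where $M$ is a bounded self-adjoint operator on $W$. While $(\bar y,\bar z,\sigma)$ is fixed, we require the operators $M$ to be uniformly bounded and the operators $H$ to be uniformly coercive on $X$. For example, $M=0$ is admissible.

### 3.2. Formal statement

**Algorithm 1**

**Require:** $u\in X$ with $Au\in W$ (for example, $u=0$), positive numbers $\sigma_0,\gamma_0,y_{\max},z_{\max}$, and $\varepsilon\in(0,1)$.

For $k=0,1,2,\dots$:

- **Step 1.** Choose $\bar y_k$ and $\bar z^k$ with $|\bar y_k|\le y_{\max}$ and $0\le\bar z^k\le z_{\max}$. Define $F$ and $Q$ with $(\bar y_k,\bar z^k,\sigma_k)$.
- **Step 2.** While $\|F'(u)\|_W>\gamma_k$, compute the minimizer $\xi$ of $Q$ and replace $u$ by $u+\alpha\xi$. Here $\alpha$ is the largest number in $\{1,\frac12,\frac14,\dots\}$ with $F(u+\alpha\xi)\le F(u)+\varepsilon\alpha\langle F'(u),\xi\rangle$.
- **Step 3.** Set $u^k:=u$, and define $y_k$ and $z^k$ by (4). Choose $\sigma_{k+1}\in(0,\sigma_k/2]$, and set $\gamma_{k+1}:=\gamma_k/2$.

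### 3.3. Well-definedness of Algorithm 1

**Proposition 2.** *Step 2 preserves the property $Au\in W$ and ends after finitely many steps.*

*Proof.* Fix $k$. The functional $Q$ is strongly convex, $Q'(0)=F'(u)$, and $Q'(\xi)=0$. Hence $\langle F'(u),\xi\rangle\le-c\|\xi\|_X^2$ for some $c>0$. Since $F$ is coercive and decreases, the iterates and directions are bounded. Since $F'$ is Lipschitz on bounded sets, the step sizes are bounded below by some $\alpha_0>0$. Therefore $\|\xi\|_X\to0$ if the loop is infinite.

The equation $Q'(\xi)=0$ has the form $A\xi=-F'(u)+R$ with $\|R\|_W\lesssim\|\xi\|_W$. In particular, $A\xi\in W$. The map $F'-A$ is Lipschitz from bounded subsets of $W$ into $W$, so

$$\|F'(u+\alpha\xi)\|_W\le(1-\alpha_0)\|F'(u)\|_W+C\|\xi\|_W.$$

An infinite loop would thus give $\|F'(u)\|_W\to0$, which contradicts the loop condition. □

## 4. Global convergence of Algorithm 1

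We first record two local estimates, which are proved in Appendix A. Put $q:=1+1/d$.

**Lemma 1.** *Let $L=-\operatorname{div}(a\nabla\cdot)$, where $a$ is symmetric and measurable with eigenvalues in $[\Lambda^{-1},\Lambda]$. Let $0\le w\in H^1(B_4)$ satisfy $Lw=b-\mu$ in the sense of distributions, where $b\in L^2(B_4)$ and $\mu$ is a finite nonnegative measure. Then, with $C=C(d,\Lambda)$,*

$$\mu(B_1)\le C\int_{B_2}(w+|b|),\tag{5}$$

$$\|w\|_{L^q(B_2)}\le\frac C{|E|}\Big(\int_Ew+\mu(B_4)+\int_{B_4}|b|\Big)\qquad\text{for measurable }E\subset B_2,\ |E|>0.\tag{6}$$

The next lemma is a special case of a theorem in [1].

**Lemma 2.** *If $0\le w\in H^1(\Omega)$ and $-\Delta w=b-\mu$, with $b\in L^2(\Omega)$ and a finite measure $\mu\ge0$, then $\mu^a=b$ on $\{w=0\}$.*

*Proof.* Almost every $\tau\in\{w=0\}$ is a density point of this set, a Lebesgue point of $b$ and $\mu^a$, and a point where $\mu^s$ has density zero. By (6), the functions $w_r(t):=r^{-2}w(\tau+rt)$ are bounded in $L^q(B_2)$ as $r\to0$. They vanish outside sets whose measure tends to zero, so $w_r\to0$ in $L^1(B_2)$. Since $-\Delta w_r\to b(\tau)-\mu^a(\tau)$ in distributions, this constant is zero. □

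Through Proposition 5, we consider a bounded sequence $\{u^k\}\subset X$ such that

$$\begin{gathered}Au^k+y_kSu^k-z^k=p^k,\qquad u^k\ge0,\qquad0\le z^k\in W,\qquad(z^k,u^k)_W=0,\\0<y_k\to\infty,\qquad\sup_k\|p^k\|_W<\infty.\end{gathered}\tag{7}$$

Define

$$h^k:=p^k-u^k,\qquad\chi_i^k:=1_{\{u_i^k>0\}},\qquad b_i^k:=h_i^k\chi_i^k,\qquad\mu_i^k:=y_k(Su^k)_i\chi_i^k\ge0.$$

We call $\mu_i^k$ the force on the $i$th control. Since $u_i^k\in H^2_{\rm loc}(\Omega)$, its Laplacian vanishes a.e. on its zero set. Hence

$$-\Delta u_i^k=b_i^k-\mu_i^k,\qquad\text{and}\qquad p_i^k\le y_k(Su^k)_i\ \text{ on }\{u_i^k=0\}.\tag{8}$$

Testing with $1$ shows that $\{\mu_i^k\}$ is bounded in $L^1(\Omega)$.

Let $\beta_I^k:=h_I^k\cdot u_I^k/|u_I^k|$, with the value zero where $u_I^k=0$. Test (8) with $\varphi u_i^k(|u_I^k|^2+\delta)^{-1/2}$, where $\varphi\ge0$ is Lipschitz. Summing over $i\in I$ and letting $\delta\to0$ gives Kato's inequality $-\Delta|u_I^k|\le\beta_I^k$.

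We pass to a subsequence along which:

- $u^k\to u$ weakly in $X$, strongly in $W$, and a.e.;
- $p^k,h^k,\chi^k,b^k,\beta^k$ converge weakly in $L^2$ to $p,h,\chi,b,\beta$;
- $\mu_i^k\rightharpoonup^*\mu_i$ as measures on $\bar\Omega$.

Then there are finite measures $\omega_I\ge0$ on $\bar\Omega$ such that

$$-\Delta u_i=b_i-\mu_i,\qquad-\Delta|u_I|=\beta_I-\omega_I.\tag{9}$$

By a.e. convergence, $\chi_i=1$ and $b_i=h_i$ on $\{u_i>0\}$, and $\beta_I=h_I\cdot u_I/|u_I|$ on $\{u_I\ne0\}$. By the Cauchy-Schwarz inequality, $b_i^k\to0$ in $L^1(\{\chi_i=0\})$, so $b_i=0$ there.

For $j\sim i$, we have $\int_\Omega u_i^k\chi_j^k\le y_k^{-1}\int_\Omega\mu_j^k\to0$. Thus

$$\{u_I\ne0\}\subset N_i:=\{\chi_j=0\text{ for all }j\sim i\}\qquad(i\in I).\tag{10}$$

In particular, $u$ is feasible.

We work in finitely many charts covering $\bar\Omega$. Near the boundary, we flatten $\partial\Omega$ by a volume-preserving map $(\tau',\tau_d)\mapsto(\tau',\tau_d-\phi(\tau'))$ and reflect all functions evenly. Each limit measure is replaced by the sum of itself and its mirror image. The equations in (8) and (9) then hold in a full ball, with an operator $L$ as in Lemma 1.

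The following lemma is the key step. It says that, up to an $L^2$ term, a force on one control produces a comparable force on its competitors.

**Lemma 3.** *There are $C>0$ and functions $0\le e_i\in L^2(\Omega)$ with $e_i=0$ on $N_i$ such that*

$$\mu_i\le C\sum_{j\sim i}\mu_j+e_i\quad\text{on }\bar\Omega.\tag{11}$$

*Proof.* In a chart, put $\ell:=y_k^{-1/2}$ and $T_r\varphi(\tau):=\int_{B_r}\varphi(\tau+\ell t)\,dt$. Fix $i$ and $\tau$, and let $w_j(t):=y_ku_j^k(\tau+\ell t)$. Because $y_k\ell^2=1$, Lemma 1 applies to $w_j$ with the data $b_j^k(\tau+\ell\,\cdot)$ and

$$\mu_j^k(\tau+\ell\,\cdot)=1_{\{w_j>0\}}\sum_{l\sim j}w_l.$$

Let $0<\delta<\min\{1,|B_2|/2\}$. There are two cases.

Suppose that $|\{w_j=0\}\cap B_2|\ge\delta$ for every $j\sim i$. Applying (6) to each $w_j$ on its zero set gives

$$T_1\mu_i^k\le\sum_{j\sim i}\int_{B_2}w_j\le\frac C\delta\sum_{j\sim i}T_4(\mu_j^k+|b_j^k|).$$

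Otherwise, there is $j\sim i$ such that $E:=\{w_j>0\}\cap B_2$ satisfies $|B_2\setminus E|<\delta$. We have $\int_Ew_i\le T_2\mu_j^k$. Hölder's inequality on $B_2\setminus E$ and (6) for $w_i$ give

$$\int_{B_2}w_i\le T_2\mu_j^k+C\delta^{1/(d+1)}\big(T_2\mu_j^k+T_4\mu_i^k+T_4|h_i^k|\big).$$

We insert this into (5), and note that $T_2\chi_j^k=|E|\ge|B_2|/2$.

In both cases, with $C$ independent of $\delta$,

$$T_1\mu_i^k\le C\delta^{1/(d+1)}T_4\mu_i^k+C_\delta\sum_{j\sim i}\Big(T_4\mu_j^k+T_4|b_j^k|+(T_2\chi_j^k)(T_4|h_i^k|)\Big).$$

As $k\to\infty$, we have $T_r\mu_j^k\rightharpoonup^*|B_r|\mu_j$ and $T_2\chi_j^k\rightharpoonup|B_2|\chi_j$ locally. The last two terms are locally bounded in $L^2$, and their weak limits vanish on $\{\chi_j=0\}$. For $T_4|b_j^k|$, this holds because the weak limits of $|b_j^k|$ vanish there. For the product, it follows from

$$\int_G(T_2\chi_j^k)(T_4|h_i^k|)\lesssim\Big(\int_GT_2\chi_j^k\Big)^{1/2}\to0\qquad\text{for compact }G\subset\{\chi_j=0\}.$$

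Choose $\delta$ so that $C\delta^{1/(d+1)}|B_4|\le|B_1|/2$. Passing to the limit and absorbing the first term proves (11) in each chart. □

**Proposition 3.** *We have $u^k\to u$ in $X$ and $y_kg(u^k)\to0$. Moreover, for every $\eta\in C_c^\infty(\Omega;\mathbb R^d)$,*

$$\sum_i\int_\Omega\Big(\nabla u_i\cdot(D\eta)\nabla u_i-\frac12|\nabla u_i|^2\operatorname{div}\eta\Big)=\sum_i\int_\Omega h_i\,\eta\cdot\nabla u_i.\tag{12}$$

*Proof.* For $j\sim i$, feasibility and (10) give

$$\langle\mu_j,u_i\rangle=\int_\Omega(b_ju_i-\nabla u_j\cdot\nabla u_i)=0.$$

Also, $e_iu_i=0$. Testing (11) with $u_i$ therefore gives $\langle\mu_i,u_i\rangle=0$. It follows that

$$\int_\Omega|\nabla u^k|^2+2y_kg(u^k)=(h^k,u^k)_W\to(h,u)_W=\int_\Omega|\nabla u|^2.$$

Weak lower semicontinuity now proves the first two assertions.

Multiply the $i$th equation of (7) by $\eta\cdot\nabla u_i^k$, sum over $i$, and integrate by parts. We have $z_i^k\nabla u_i^k=0$. The coupling contributes $-\frac12y_k\int_\Omega(Su^k\cdot u^k)\operatorname{div}\eta$, which tends to zero. The other terms converge by strong convergence, and we obtain (12). □

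**Proposition 4.** *The measures $\nu_i:=\mu_i^s$ do not charge $\partial\Omega$. They satisfy (I2) and $\omega_I^s\ge|\nu_I|$.*

*Proof.* *Step 1: blow-up.* Let $\mu:=\sum_i\mu_i$, and work in a chart. We apply the Besicovitch differentiation theorem. At $\mu^s$-a.e. point $\tau$, the densities $\theta_i$ of $\mu_i$ and $\vartheta_I$ of $\omega_I$ with respect to $\mu$ satisfy

$$|\mu_i-\theta_i\mu|(B)+|\omega_I-\vartheta_I\mu|(B)+\int_B\big(1+|h|^2+|b|^2+|\beta|^2+|e|\big)=o(\mu(B))\tag{13}$$

for $B=\tau+B_r$ as $r\to0$. If $\tau$ lies on the flattened boundary $P$, we may also assume that $\mu(B\setminus P)=o(\mu(B))$.

Fix such a point. We have $\sum_i\theta_i=1$, and (11) gives $\theta_i\le C\sum_{j\sim i}\theta_j$. Hence $\theta$ has nonzero entries in at least two groups.

There are radii $r_n\to0$ with $\mu(\tau+B_{4r_n})\le4^dm_n$, where $m_n:=\mu(\tau+B_{r_n})$. Otherwise $\mu(\tau+B_r)=O(r^d)$, contrary to (13). Define

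$$v^n(t):=\frac{r_n^{d-2}}{m_n}u(\tau+r_nt),\qquad\hat\mu_i^n(G):=\frac{\mu_i(\tau+r_nG)}{m_n},\qquad\hat b^n(t):=\frac{r_n^d}{m_n}b(\tau+r_nt).$$

Lemma 1 applies to $v_i^n$ with the data $\hat b_i^n$ and $\hat\mu_i^n$. We have $\hat\mu_i^n(B_4)\le4^d$ and $\hat\mu_i^n(B_1)\to\theta_i$. By (13),

$$\|\hat b^n\|_{L^2(B_4)}^2=\frac{r_n^d}{m_n}\cdot\frac1{m_n}\int_{\tau+B_{4r_n}}|b|^2\to0.$$

The same holds for the corresponding rescalings of $h$ and $\beta$.

Suppose that $v_j^n\to0$ in measure on $B_2$ along a subsequence. Then (6), with $E=\{v_j^n\le1\}\cap B_2$, bounds this subsequence in $L^q(B_2)$. It therefore tends to zero in $L^1(B_2)$, and (5) gives $\theta_j=0$. Consequently:

$(*)$ *Along no subsequence do all components outside one group tend to zero in measure on $B_2$.*

*Step 2: boundary points.* Suppose that $\tau\in P$. Consider balls $D\subset B_2$ whose concentric doubles lie in $B_4\cap\{t_d>0\}$. On each such double, all the data tend to zero in total variation.

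Fix one such ball $D$. By feasibility, along a subsequence, there is a group $I$ such that every $v_j^n$ with $j\notin I$ vanishes on at least half of $D$. By (6), scaled to $D$, these components tend to zero in $L^1(D)$.

If another such ball $D'$ meets $D$, then (6) with $E=D\cap D'$ gives the same conclusion on $D'$. By connectedness and evenness, these components tend to zero in measure on $B_2$. This contradicts $(*)$. Hence $\mu(\partial\Omega)=0$.

*Step 3: interior points.* Now we may take $L=-\Delta$. Write $v_i^n=\Phi_i^n+G_4(\hat b_i^n-\hat\mu_i^n)$, where $G_4$ is the Dirichlet Green operator of $B_4$. The function $\Phi_i^n$ is harmonic and nonnegative, and the potential is bounded in $L^q(B_4)$.

If $\Phi_i^n(0)\to\infty$ along a subsequence, Harnack's inequality gives $v_i^n\to\infty$ in measure on $B_2$. By feasibility, this contradicts $(*)$. Thus $\Phi_i^n$ is bounded on $B_3$. The inequality $0\le v_i^n\le\Phi_i^n+G_4|\hat b_i^n|$ then bounds $v_i^n$ in $L^2(B_3)$, and Caccioppoli's inequality bounds it in $H^1(B_2)$.

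Along a subsequence, $v^n\rightharpoonup V$ in $H^1(B_2)^m$ and $\sum_i\hat\mu_i^n\rightharpoonup^*\kappa$, where $\kappa(\bar B_1)\ge1$. By (9) and (13), in $B_2$ we have

$$\Delta V_i=\theta_i\kappa,\qquad\Delta|V_I|=\vartheta_I\kappa,\qquad V_iV_j=0\quad(i\sim j).\tag{14}$$

Choose different groups $I,K$ and indices $i\in I$, $j\in K$ with $\theta_i,\theta_j>0$. The function $\Psi:=V_i/\theta_i-V_j/\theta_j$ is harmonic, and

$$V_i=\theta_i[\Psi]_+,\qquad V_j=\theta_j[-\Psi]_+.$$

Since $\kappa\ne0$, the function $\Psi$ changes sign.

For $l\notin I$, the harmonic function $V_l-\theta_l[-\Psi]_+$ vanishes on the open set $\{\Psi>0\}$, and hence everywhere. Likewise, $V_l=\theta_l[\Psi]_+$ for $l\notin K$. Therefore

$$V_I=\theta_I[\Psi]_+,\qquad V_K=\theta_K[-\Psi]_+,\qquad\theta_l=0\ \text{ and }\ V_l=0\quad(l\notin I\cup K).$$

By (14), we also obtain $\vartheta_{I'}=|\theta_{I'}|$ for every group $I'$.

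*Step 4: force balance.* Let $0\le\varphi\in C_c^\infty(B_2)$. Testing $-\Delta v_l^n\le\hat b_l^n$ with $\varphi v_l^n$ gives

$$\limsup_n\int\varphi|\nabla v_l^n|^2\le-\int V_l\nabla V_l\cdot\nabla\varphi=\int\varphi|\nabla V_l|^2,$$

where the equality uses that $\Psi$ is harmonic. Thus $v^n\to V$ in $H^1_{\rm loc}(B_2)$. Passing to the limit in the rescaled identity (12), we find that

$$\big(|\theta_I|^21_{\{\Psi>0\}}+|\theta_K|^21_{\{\Psi<0\}}\big)\Big(\nabla\Psi\otimes\nabla\Psi-\frac12|\nabla\Psi|^2\,\mathrm{Id}\Big)$$

is divergence free. By Hopf's lemma, $\Psi$ has a zero at which $\nabla\Psi\ne0$. Continuity of the normal flux across the zero set near that point gives $|\theta_I|=|\theta_K|$.

We have shown that, $\mu^s$-a.e., exactly two of the numbers $|\theta_{I'}|$ are nonzero, and these two are equal. Since $|\nu_{I'}|=|\theta_{I'}|\mu^s$ and $\omega_{I'}^s\ge\vartheta_{I'}\mu^s$, the assertions follow. □

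**Proposition 5.** *Suppose in addition that $p^k\to p=-J'(u)$ in $W$. Then $u$ satisfies the interface conditions. Moreover, for feasible $v$ with $\|v-u\|_W\to0$,*

$$f(v)\ge f(u)-\int_{\Omega_0}p\cdot v-o(\|v-u\|_W).\tag{15}$$

*Proof.* Strong convergence gives $b_j=h_j\chi_j$. By Lemma 2,

$$\mu_j^a=b_j=p_j\chi_j\quad\text{on }\{u_j=0\}.\tag{16}$$

On $N_i$, we have $u_j=\chi_j=0$ for $j\sim i$. Hence (11) and (16) give $\mu_i^a=0$ on $N_i$. Together with (9), (10), and $\langle\mu_i,u_i\rangle=0$, this proves (I1). Condition (I2) is part of Proposition 4.

Next, let $G:=N_i\cap\{u_i=0,\ p_i>0\}$. On $G$, we have $0=\mu_i^a=p_i\chi_i$, so $\chi_i=0$. Thus $u_i^k=(Su^k)_i=0$ on $G$, except on subsets whose measure tends to zero. By (8), $p_i^k\le0$ outside these subsets. Since $p_i^k\to p_i$ in measure, $G$ is a null set.

The set $N_i$ contains $\{u_I\ne0\}$ by (10). It contains $\Omega_0\cap\{p_j<0\text{ for all }j\sim i\}$ by (16) and $\mu_j^a\ge0$. This proves (I3).

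To prove (15), put $\hat u_I:=u_I/|u_I|$, with the value zero where $u_I=0$. Equation (9), Lemma 2, and Proposition 4 give

$$A|u_I|\le p_I\cdot\hat u_I-|\nu_I|.\tag{17}$$

We now use a convexity argument familiar for maps into trees; compare [18]. Let $v$ be feasible and $\varphi_I:=\sum_{K\ne I}|v_K|$. At a.e. point, at most one group of $u$ and at most one group of $v$ has a nonzero value or gradient. The pointwise Cauchy-Schwarz inequality therefore gives

$$\frac12\|u\|_X^2+\frac12\|v\|_X^2\ge\sum_I\big(\langle Au_I,v_I\rangle-\langle A|u_I|,\varphi_I\rangle\big).$$

Insert (I1) and (17). The terms containing measures are bounded below by

$$\sum_K\Big\langle\sum_{I\ne K}|\nu_I|-|\nu_K|,\ |v_K|\Big\rangle,$$

which is nonnegative by (I2). Since (I1) also gives $\|u\|_X^2=(p,u)_W$, we obtain

$$\frac12\|v\|_X^2-\frac12\|u\|_X^2-(p,v-u)_W\ge-\int_\Omega\Big(\sum_ip_iv_i1_{\{u_i=0\}}+\sum_I(p_I\cdot\hat u_I)\varphi_I\Big).$$

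On $\Omega_0$, the integrand equals $p\cdot v$. Where $v=0$, or where $u$ and $v$ use the same group, it is nonpositive by (I3).

On the remaining set $G_v$, the controls $u$ and $v$ use different groups, so the integrand is at most $2|p||v-u|$. Since $G_v\subset\{0<|u|\le|v-u|\}$, we have $|G_v|\to0$ as $\|v-u\|_W\to0$. Hence the integral over $G_v$ is at most $o(\|v-u\|_W)$. The differentiability of $J$ completes the proof. □

We can now prove the main results.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $\{(u^k,y_k,z^k)\}$ be a $W$-AKKT sequence for (1). Then $\{u^k\}$ is relatively compact in $X$. Every accumulation point $u$, with $p:=-J'(u)$, has the following properties:*

(i) *$u$ is feasible and satisfies the interface conditions;*

(ii) *inequality (15) holds; in particular, $u$ is $W$-stationary if $p\le0$ on $\Omega_0$;*

(iii) *if some $\nu_i$ is nonzero, then $u$ is not a KKT point, and $y_k\to\infty$ along every subsequence converging to $u$.*

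*Proof.* Let $r^k$ be the residual in (3), and put $p^k:=r^k-J'(u^k)$. By (A2),

$$\|u^k\|_X^2+2y_kg(u^k)=(p^k,u^k)_W\lesssim1+\|u^k\|_W.$$

Since $y_kg(u^k)$ is bounded below, $\{u^k\}$ is bounded. Take any subsequence with $u^k\rightharpoonup u$ in $X$ and $y_k\to y\in\mathbb R\cup\{\infty\}$. Then $p^k\to-J'(u)$ in $W$. If $y=\infty$, Propositions 3 and 5 give strong convergence of a further subsequence, as well as (i) and (ii).

If $y<\infty$, the estimate following (2) bounds $z^k$, and hence $Au^k$, in $W$. Since $W$ embeds compactly in $X^*$, we have $u^k\to u$ in $X$. The limit is a KKT point with some multipliers $(y,z)$. The sequence $(u,\,y+k,\,z+kSu)$ then satisfies (7) for large $k$, so (i) and (ii) hold again.

Finally, a KKT point satisfies $Au\in W$, which forces all $\nu_i$ to vanish. This proves (iii). □

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\{(u^k,y_k,z^k)\}$ be generated by Algorithm 1. Then $\{u^k\}$ is relatively compact in $X$, and $\sigma_ky_k^2\to0$. Every accumulation point is a $W$-AKKT point and has properties (i)–(iii) of Theorem 1.*

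*Proof.* We construct a $W$-AKKT sequence $\{(\tilde u^k,y_k,\tilde z^k)\}$ with $\|\tilde u^k-u^k\|_X\to0$. We omit the index $k$, and put $n:=[-u]_+$ and $p:=F'(u)-J'(u)$. By (4),

$$Au+ySu-z=p,\qquad g(u)=\sigma(y-\bar y),\qquad z=[\bar z-u/\sigma]_+.\tag{18}$$

*Step 1: bounds.* Pointwise, $z_iu_i\le\sigma z_{\max}^2/4-n_i^2/\sigma$. Testing (18) with $u$ and using (A2) gives

$$\|u\|_X^2+\sigma y^2+\sigma^{-1}\|n\|_W^2\lesssim1.\tag{19}$$

In particular, $p$ is bounded in $W$, and $\sigma y\to0$.

If $y<0$, testing with $-n$ gives

$$\sigma^{-1}\|n\|_W^2\le m|y|\,\|n\|_W^2+\|p\|_W\|n\|_W.$$

For large $k$, it follows that $\|n\|_W\lesssim\sigma$, and hence $g(u)\ge-C\sigma$. By (18), $y$ is bounded below.

*Step 2: correction.* Let $(\tilde u_i,\tilde z_i)$ solve (2) with $b=p_i-y(Su)_i$. Then $A(\tilde u-u)=\tilde z-z$ and $\|\tilde z\|_W\lesssim1+|y|$. Hence

$$\|\tilde u-u\|_X^2\le(\tilde z,n)_W+(z,u)_W\lesssim\sqrt\sigma\,(1+|y|).\tag{20}$$

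We need a sharper estimate in $W$. Fix $i$, and put $t:=\sigma|y(Su)_i|$ and $\psi:=[-u_i-t]_+$. On $\{\psi>0\}$, we have $u_i=-\psi-t$ and $z_i-y(Su)_i\ge\psi/\sigma$. Testing (18) with $\psi$ gives

$$\|\psi\|_{H^1}^2+\sigma^{-1}\|\psi\|_{L^2}^2\le\|t\|_{H^1}\|\psi\|_{H^1}+\|p_i\|_{L^2}\|\psi\|_{L^2}.$$

Thus $\|t+\psi\|_{H^1}\lesssim\sigma|y|+\sqrt\sigma$.

Let $R$ be the function of least $H^1$ norm satisfying $R\ge t+\psi$. Then $AR\ge0$, $R\ge n_i$, and $\|R\|_{H^1}\le\|t+\psi\|_{H^1}$. We claim that

$$-\sigma z_{\max}\le\tilde u_i-u_i\le R.\tag{21}$$

Indeed, $\tilde z_i=0$ where $\tilde u_i-u_i>R$, and $z_i=0$ where $u_i-\tilde u_i>\sigma z_{\max}$. Testing $A(\tilde u_i-u_i)=\tilde z_i-z_i$ with $[\tilde u_i-u_i-R]_+$ and with $[u_i-\tilde u_i-\sigma z_{\max}]_+$ shows that both test functions vanish.

By (21), $\|\tilde u-u\|_W\lesssim\sigma|y|+\sqrt\sigma\to0$, and so $g(\tilde u)\to0$. Moreover,

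$$A\tilde u+yS\tilde u-\tilde z=p+yS(\tilde u-u),\qquad\|yS(\tilde u-u)\|_W\lesssim\sigma y^2+\sqrt\sigma|y|.\tag{22}$$

*Step 3: the error vanishes.* Suppose that $\sigma y^2\ge c>0$ along a subsequence. Then $y\to\infty$ along it. By (19), (20), and (22), the corrected sequence is bounded and satisfies (7). Proposition 3 gives $yg(\tilde u)\to0$ along a further subsequence.

Since $u_iu_j\le[u_i]_+[u_j]_++n_in_j$, estimates (19) and (21) give $g(u)\le g(\tilde u)+C\sigma$. Therefore

$$\sigma y(y-\bar y)=yg(u)\le yg(\tilde u)+C\sigma y\to0,$$

which is a contradiction. Thus $\sigma y^2\to0$.

Now (20) gives $\|\tilde u-u\|_X\to0$. By (22), (A1), and $\|F'(u)\|_W\to0$, the corrected sequence is a $W$-AKKT sequence. Theorem 1 completes the proof. □

**Remark 1.** *The condition $p\le0$ on $\Omega_0$ holds if $\Omega_0$ is a null set. By (I3), it also holds if $p_i+p_j\le0$ on $\Omega_0$ whenever $i\sim j$. In these cases, Proposition 1 and Theorem 1 show that the $W$-AKKT property is equivalent to $W$-stationarity.*

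**Remark 2.** *The proof of Theorem 2 uses only (18), the safeguards, $\sigma_k\to0$, and $\|F'(u^k)\|_W\to0$. It therefore applies to any inner solver that meets the stopping test. Theorem 1 also covers critical points of $f+yg$ on $\{u\ge0\}$ as $y\to\infty$, and KKT points of the relaxed problems with $g(u)\le t$ as $t\downarrow0$.*

## 5. Applications

**Example 1** Consider the control complementarity problem of [19, Example 3], and assume that its linear state equation is uniquely solvable. Eliminating the state and scaling the objective gives (1) with $m=2$ and a continuous convex quadratic $J$. Thus Assumption 1 holds. Condition (I2) reads $\nu_1=\nu_2$. Hence, for every accumulation point of Algorithm 1, the difference $w:=u_1-u_2$ belongs to $H^2_{\rm loc}(\Omega)$ and solves

$$-\Delta w+w=p_11_{\{w>0\}}-p_21_{\{w<0\}}$$

with the natural boundary condition.

In the test problem [19, (75)], $p$ vanishes on the strip between the two control regions. Suppose that neither limiting control vanishes identically on this strip. Then $\nu_1\ne0$. Otherwise both controls would solve $-\Delta v+v=0$ there, and both would be positive by the strong maximum principle. For such a limit the multipliers diverge, although they remained moderate in the discretized runs of [19, Table 3].

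**Example 2** Signed controls can be split into positive and negative parts, which preserves the $H^1$ cost. The switching constraint $v_1v_2=0$ then gives (1) with four groups of size one. The vanishing constraint $v_1\ge0$, $v_1v_2\le0$ gives the two groups $(v_1,[-v_2]_+)$ and $([v_2]_+)$. Theorems 1 and 2 apply to these split formulations whenever $J$ satisfies Assumption 1.

**Example 3** We show that $W$ cannot be replaced by $X^*$ in (3). Let $\Omega=(-1,1)$, $m=2$, and

$$w_0(t):=\sin\frac{\pi t}2,\qquad\phi:=\Big(1+\frac{\pi^2}4\Big)w_0,\qquad J(u):=-(\phi,u_1-u_2)_{L^2}.$$

The map $w\mapsto([w]_+,[-w]_+)$ is a homeomorphism from $H^1(\Omega)$ onto the feasible set. It transforms $f$ into the strictly convex functional $\frac12\|w\|_{H^1}^2-(\phi,w)_{L^2}$. Thus $w_0$ gives the only local minimum.

Condition (I3) forces $|\Omega_0|=0$, and then (I1) and (I2) give $Aw=\phi$. By Theorem 2, the whole sequence generated by Algorithm 1 converges to this minimum, and $y_k\to\infty$.

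For $0<c\le\frac12$, define

$$w_c(t):=w_0(t)-w_0(c)\begin{cases}\cosh(1+t)/\cosh(1+c),&t\le c,\\\cosh(1-t)/\cosh(1-c),&t\ge c.\end{cases}$$

This function has the sign of $t-c$, because $w_0$ increases and $w_0(t)/\cosh(1+t)$ has positive derivative on $[0,\frac12]$. Its one-sided slopes at $c$ satisfy $a_+>a_->0$. For $u:=([w_c]_+,[-w_c]_+)$, we have

$$-f'(u)=\big(a_+\delta_c+\phi1_{\{t<c\}},\ a_-\delta_c-\phi1_{\{t>c\}}\big),$$

where $\delta_c$ is the Dirac measure at $c$.

Approximate this functional in $X^*$ by bounded functions $\zeta^k$, with $\zeta_1^k$ compactly supported in $[-1,c)$ and $\zeta_2^k$ compactly supported in $(c,1]$. For sufficiently large $y_k$, the function $z^k:=y_kSu-\zeta^k$ satisfies

$$z^k\ge0,\qquad(z^k,u)_W=0,\qquad\|f'(u)+y_kSu-z^k\|_{X^*}\to0.$$

Thus every $c$ gives an AKKT point that violates (I2).

These points are even $X$-stationary. For feasible $v$, we have

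$$f(v)-f(u)\ge\langle f'(u),v\rangle=-a_+v_1(c)-a_-v_2(c)-\int_{-1}^c\phi v_1+\int_c^1\phi v_2.$$

As $v\to u$ in $X$, the supports of the integrands shrink to $c$, so the integrals are $o(\|v-u\|_X)$. If $v_1(c)>0$, let $(c-l,c]$ be the maximal interval ending at $c$ on which $v_1>0$. There $v_2=0$, so $l$ is small and

$$\|v-u\|_X^2\ge\frac{v_1(c)^2}l+\frac{a_-^2l}4\ge a_-v_1(c).$$

The case $v_2(c)>0$ is symmetric. Hence $f(v)\ge f(u)-o(\|v-u\|_X)$.

**Example 4** The sign condition in Theorem 1(ii) cannot be omitted. Let $m=2$ and $J(u):=-\int_\Omega(u_1+u_2)$. Start Algorithm 1 at zero, with $M=0$ and $\bar z^k=0$. By symmetry, all iterates satisfy $u_1=u_2$, so Theorem 2 gives $u^k\to0$. This limit is not even $X$-stationary, since $f(t,0)=|\Omega|(t^2/2-t)$ for constants $t\ge0$.

## 6. Concluding remarks

For problem (1), Assumption 1 suffices to obtain strong accumulation points, feasibility, and the free boundary conditions, even when no Lagrange multiplier exists. The interface information comes from measuring the residual in $L^2$. On the set where all controls vanish, the finite-dimensional limitation to C-stationarity persists.

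We have not established convergence rates or treated discretization. Another open question concerns constraints $u_iu_j=0$ imposed along the edges of an arbitrary graph. The proofs of Lemma 3 and Proposition 3 apply unchanged, but our derivation of the interface conditions uses the partition into groups.

## Appendix A.

*Proof of Proposition 1.* Fix $\varepsilon>0$. In either case, there is $\delta>0$ such that $u$ minimizes $f+\varepsilon\|\cdot-u\|_W$ among feasible $v$ with $\|v-u\|_X\le\delta$. Let $u^k$ minimize

$$f(v)+2\varepsilon\|v-u\|_W+kg(v)$$

subject to $v\ge0$ and $\|v-u\|_X\le\delta$. A minimizer exists because $X$ embeds compactly in $W$.

The minimum is at most $f(u)$. Hence every weak accumulation point $v$ is feasible and satisfies $f(v)+2\varepsilon\|v-u\|_W\le f(u)$, which forces $v=u$. Since $f(u^k)\le f(u)$ and $J(u^k)\to J(u)$, the norms converge as well, and $u^k\to u$ in $X$.

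For large $k$, the ball constraint is inactive. Thus $u^k$ solves (2) componentwise with the source $r^k-J'(u^k)-kSu^k$, where $\|r^k\|_W\le2\varepsilon$. Its multiplier belongs to $W$. A diagonal sequence with $\varepsilon\to0$ proves the assertion. □

*Proof of Lemma 1.* Let $G_r$ be the Dirichlet Green operator of $L$ on $B_r$. We use the following classical estimates, whose constants depend only on $d$ and $\Lambda$; see [9, Chapter 4] and [13].

- (a) $\|G_r\lambda\|_{L^q(B_r)}\le C|\lambda|(B_r)$ for finite measures $\lambda$ and $1\le r\le4$.
- (b) $\int_{B_1}G_{3/2}\lambda\ge c\lambda(B_1)$ for $\lambda\ge0$.
- (c) $\sup_{B_2}\Phi\le C\inf_{B_2}\Phi$ if $\Phi\ge0$ and $L\Phi=0$ in $B_4$.
- (d) $\sup_{B_{3/2}}[v]_+\le C\int_{B_2}|v|$ if $Lv\le0$ in $B_2$.

To prove (6), write $w=\Phi+G_4(b-\mu)$. Then $L\Phi=0$, and $\Phi\ge0$ by the maximum principle. By (c),

$$\sup_{B_2}\Phi\le\frac C{|E|}\int_E\big(w+|G_4(b-\mu)|\big).$$

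Estimate (6) now follows from (a).

To prove (5), put $v:=w-G_2b$, so that $Lv=-\mu$ in $B_2$. By (a) and (d),

$$s:=\sup_{B_{3/2}}[v]_+\le C\int_{B_2}|v|\le C\int_{B_2}(w+|b|).$$

In $B_{3/2}$, the function $s-v$ is nonnegative and satisfies $L(s-v)=\mu$. Hence $s-v\ge G_{3/2}\mu$. Integrating over $B_1$ and using (b) gives (5). □
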